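# LOWER ORDER AUGMENTED LAGRANGIANS FOR GENERIC FAMILIES OF CONSTRAINED OPTIMIZATION PROBLEMS: THE SHARP ORDER 1/(k+1)

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how low the order of a generalized augmented Lagrangian must be for it to be locally exact on every member of a generic family of programs with $k$ parameters. The constraints are $G(x,p)\in K$, where $G$ is $C^\infty$ and $K$ is closed and semialgebraic, or definable in an o-minimal structure. After almost any polynomial perturbation of $G$ of degree at most $2k+1$, a local error bound with exponent $1/(k+1)$ holds at every feasible point for every parameter value. Hence the order $1/(k+1)$ is locally exact, with a penalty parameter that is uniform on compact sets. No constraint qualification is assumed, and the order depends neither on the dimensions nor on $K$. For $k\ge1$ and $m\le n$ equality constraints in $n$ variables, every higher order fails on an open set of families.

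**Key words:** *augmented Lagrangian, exact penalty, error bound, parametric optimization, genericity*

**Mathematics Subject Classification:** *90C30, 90C31, 58K40*

## 1 Introduction

Three kinds of hypotheses are commonly used to show that a penalty term of order $\alpha$ is exact: (i) a constraint qualification; (ii) analytic or polynomial data; and (iii) generic data. For a single program, (iii) implies (i), and (i) allows $\alpha=1$.

Generalized augmented Lagrangians, which include those of order $\alpha<1$, were introduced by Huang and Yang [9] as an extension of the scheme of Rockafellar and Wets [19]. In [10], Huang and Yang showed that lowering the order reduces the least local exact penalty parameter. They also proved that stationary points of these Lagrangians, and of smooth approximations of them, converge to stationary points of an equality constrained program. Their convergence theorems assume linearly independent constraint gradients, in which case order one is already exact. This leaves open which order should be used when the assumption fails.

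Under (ii), the Łojasiewicz inequality shows that some positive order is exact [18]. Explicit orders are known for polynomials of degree $d$ in $n$ variables [2, 14, 16], but no general bound can be better than $d^{-n}$ ([14], Example 1). For $C^\infty$ constraints there may be no exact order at all.

Under (iii), Sard's theorem removes degeneracy from a single program [6, 11, 20]. It does not remove degeneracy from a *family* of programs, such as those met in continuation methods or at the lower level of a bilevel problem. For instance, the constraint $x^2=0$ of ([10], Example 3.1) belongs to the family $x^2+p=0$, and every nearby family has an equally degenerate member.

Generic families have been studied by classifying their singularities. This was done for one parameter by Jongen, Jonker and Twilt [12], and for constraint systems with up to four parameters by Hamada, Hayano and Teramoto [8]. For equations, finite determinacy [21] gives a Hölder exponent in terms of the contact codimension of the singularity. However, once moduli appear, that codimension exceeds the number of parameters needed to meet the singularity.

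In this paper we treat any number $k$ of parameters without a classification. We consider constraints $G(x,p)\in K$ with $G$ smooth and $K$ closed and definable. This covers equality, inequality, semidefinite, exponential cone and complementarity constraints. For almost every polynomial perturbation of $G$ of degree at most $2k+1$, we prove the following.

- On compact sets, for every $p$ and every scale $\tau\le1$, the points where the residual is below $c\tau^{k+1}$ and the constraint qualification fails to within $c\tau^k$ lie in $k$ balls of radius $\tau$ (Theorem 3.1).
- Every member of the family has a local error bound with exponent $1/(k+1)$. The constant, though not the neighbourhood, is uniform on compact sets (Theorem 3.2).
- The order $1/(k+1)$ is locally exact for every member (Theorem 4.1). For each member and all large penalty parameters, the Lagrangian has no infeasible stationary point of bounded value in a given bounded set (Theorem 4.2).

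Proposition 2.1 shows that the order is best possible. To our knowledge, the sharp order for arbitrary $k$ is new even for a single equation.

Our measure of near singularity comes from Kuo's criterion for sufficiency of jets [15], and covering estimates for nearly critical points are a theme of Yomdin's work [22]. The main new step is the dimension estimate in Proposition 3.1.

## 2 Generalized Augmented Lagrangian for a Family of Programs

We write $|\cdot|$ for Euclidean norms and $\nabla g$ for the Jacobian of $g$. We fix an arbitrary norm $\|\cdot\|$ on $R^m$, with dual norm $\|\cdot\|_*$. "Smooth" means $C^\infty$, and $\mathcal P_d$ is the space of polynomial maps $R^n\to R^m$ of degree at most $d$.

Throughout, $K\subset R^m$ is nonempty, closed and definable in an o-minimal structure on the real field. The reader may take "definable" to mean "semialgebraic". We use the monotonicity theorem, $C^1$ cell decomposition, definable choice and the basic properties of dimension [5]. In particular, a definable function of $\tau>0$ has a limit in $[-\infty,+\infty]$ as $\tau\downarrow0$.

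Let $G:R^n\times R^k\to R^m$ be smooth. It need not be definable. For $a\in\mathcal P_{2k+1}$, put $g_p=G(\cdot,p)+a$ and consider

$$(CP_p)\qquad \inf\ f(x)\quad\text{s.t.}\quad x\in R^n,\quad g_p(x)\in K.$$

The objective $f$ is continuously differentiable and may depend on $p$ in any way. Denote the feasible set by $X(p)$ and the residual by $\Phi_p(x)=\operatorname{dist}(g_p(x),K)$.

We take the augmenting function equal to $\|u\|^\alpha$ for $\|u\|\le1$ and to $+\infty$ otherwise. The generalized augmented Lagrangian of [9] is then

$$L^\alpha(x,y,r)=f(x)+\inf\{\langle y,u\rangle+r\|u\|^\alpha:\ g_p(x)-u\in K,\ \|u\|\le1\}.\tag{1}$$

The bound on $u$ only prevents the value $-\infty$. If $K=\{0\}$, then near the feasible set

$$L^\alpha(x,y,r)=f(x)+\langle y,g_p(x)\rangle+r\|g_p(x)\|^\alpha .$$

The $l_1$ and $l_\infty$ norms give the two Lagrangians of [10].

**Definition 2.1** (cf. [10]). Let $\bar x$ be a local solution of $(CP_p)$. The order $\alpha$ is *exact at $\bar x$ with $(y,r)$* if $L^\alpha(x,y,r)\ge f(\bar x)$ for all $x$ near $\bar x$.

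We first show that low orders cannot be avoided. The model is the classical unfolding of the singularity $A_k$.

**Proposition 2.1.** Let $k\ge1$, $1\le m\le n$ and $K=\{0\}$. Write $x=(s,v,q)\in R\times R^{m-1}\times R^{n-m}$ and set

$$G^0(x,p)=\Big(s^{k+1}+\sum_{i=1}^kp_is^{i-1}+|q|^2,\ v\Big).$$

Suppose that, on a fixed compact neighbourhood of the origin, $(x,p)\mapsto g_p(x)$ is sufficiently $C^{k+3}$-close to $G^0$ and $f$ is sufficiently $C^1$-close to $-s$. Then some $(CP_{\bar p})$ has a local solution at which no order $\alpha>1/(k+1)$ is exact with any $(y,r)$.

*Proof.* Solve the last $m-1$ equations for $v=v(s,q,p)$ and substitute in the first constraint function. The result is strongly convex in $q$. Let $q(s,p)$ be its minimizer and $\psi(s,p)$ its minimum value. By the implicit function theorem, $\psi$ is $C^{k+2}$-close to $s^{k+1}+\sum p_is^{i-1}$.

For this polynomial, the map $(s,p)\mapsto(\psi,\partial_s\psi,\dots,\partial_s^k\psi)$ has a nondegenerate zero at the origin. So the perturbed map has a zero $(\bar s,\bar p)$ nearby, and

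$$\psi(s,\bar p)=(b+o(1))(s-\bar s)^{k+1},\qquad b>0.$$

Let $x(s)$ be the point with $q=q(s,\bar p)$ and $v=v(s,q,\bar p)$. Then $\bar x=x(\bar s)$ is feasible, and $f(x(s))$ has a negative derivative $-b'$ at $\bar s$.

A feasible point $x=(s,v,q)$ near $\bar x$ satisfies $|x-x(s)|^2\le-C\psi(s,\bar p)$, by strong convexity. If $k$ is odd, this forces $x=\bar x$. If $k$ is even, it forces $s\le\bar s$ and $x=x(s)+o(|s-\bar s|)$. In both cases $\bar x$ is a local solution. On the other hand, as $t\downarrow0$,

$$L^\alpha(x(\bar s+t),y,r)-f(\bar x)=-b't+o(t)+O(t^{k+1})+O(t^{\alpha(k+1)}).$$

This is negative for small $t$ when $\alpha(k+1)>1$. □

## 3 Error Bound Analysis

In this section, we first bound the set where a generic family is nearly singular, and then derive error bounds.

### 3.1 Nearly Singular Points of Generic Families

Let $\Lambda$ be the set of pairs $(w,\lambda)$ such that $w\in K$ and $\lambda$ is a unit regular (Fréchet) normal to $K$ at $w$. Its closure $\bar\Lambda$ consists of the corresponding pairs with limiting normals [19]. We assume $K\ne R^m$, since otherwise there are no constraints. We shall use repeatedly that

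$$\langle\lambda,w'(0)\rangle=0\quad\text{if } w:(-\delta,\delta)\to K \text{ is } C^1 \text{ and }(w(0),\lambda)\in\Lambda.\tag{2}$$

Decomposing $K$ into $C^1$ cells and applying (2), we obtain $\dim\bar\Lambda=\dim\Lambda\le m-1$.

For a smooth map $g:R^n\to R^m$ and $\beta,\gamma>0$, define

$$S_g(\beta,\gamma)=\{x:\ |g(x)-w|<\beta\ \text{ and }\ |\nabla g(x)^T\lambda|<\gamma\ \text{ for some }(w,\lambda)\in\Lambda\}.$$

Replacing $\Lambda$ by $\bar\Lambda$ gives the same set.

**Definition 3.1.** The map $g$ is *$k$-regular on a closed ball $D$ with constant $c>0$* if, for every $\tau\in(0,1]$, the set $D\cap S_g(c\tau^{k+1},c\tau^k)$ does not contain $k+1$ points with mutual distances at least $\tau$.

By taking a maximal $\tau$-separated subset, we see that this set is then covered by at most $k$ open balls of radius $\tau$. For $K=\{0\}$, being $0$-regular means that the constraint gradients are linearly independent at all feasible points of $D$.

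We need two lemmas. The first is a standard tool of o-minimal stratification theory (cf. [17]).

**Lemma 3.1.** Let $U\subset R^e$ be open and let $\phi:U\times(0,1)\to R$ be definable. Suppose that $\phi(u,\tau)\to\phi_0(u)\in R$ as $\tau\downarrow0$, for every $u\in U$. Then, for $u$ outside a nowhere dense set, $\phi_0$ and $\phi(\cdot,\tau)$ are $C^1$ near $u$ for all small $\tau$, and $\partial_u\phi(u,\tau)\to\partial_u\phi_0(u)$.

*Proof.* By cell decomposition we may assume that $\phi_0$ is $C^1$ and that $\phi$ is $C^1$ on $\{0<\tau<\tau_0(u)\}$, with $\tau_0$ continuous and positive. Subtracting $\phi_0$, we may assume $\phi_0=0$.

Suppose that $\lim_{\tau\downarrow0}\partial_i\phi(u,\tau)\ne0$ on a nonempty open set. A definable set with empty interior is nowhere dense. Hence, by Baire's theorem, there are $\eta>0$ and an open box on which $\tau_0>\eta$ and $|\partial_i\phi(u,\tau)|\ge\eta$ for all $\tau<\eta$. The mean value theorem on a segment in the $i$th direction now contradicts $\phi(u,\tau)\to0$ at its endpoints. □

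The second lemma is a form of Kergin interpolation [13], which is also used in [1] to handle coalescing points.

**Lemma 3.2.** Let $D$ be a closed ball, and let $g^\nu,g$ be smooth with $g^\nu\to g$ in $C^{2j-1}(D)$. Let $x_1^\nu,\dots,x_j^\nu\in D$ all converge to $\xi$. Then there are $Q^\nu\in\mathcal P_{2j-1}$ having the same values and Jacobians as $g^\nu$ at these points and converging to the Taylor polynomial of $g$ of degree $2j-1$ at $\xi$.

*Proof.* For smooth $h$ and $v\in D$,

$$h(x)=h(v)+\sum_i(x-v)_i\int_0^1\partial_ih(v+t(x-v))\,dt .$$

Each integral, as an element of $C^{s-1}(D)$, depends continuously on $(h,v)\in C^s(D)\times D$. Apply the formula repeatedly, with nodes $v_1,\dots,v_{2j}$. We get $h=Q+\mathcal R$, where $Q\in\mathcal P_{2j-1}$ depends continuously on the nodes and on $h\in C^{2j-1}(D)$. The remainder $\mathcal R$ is a sum of smooth multiples of products $(x-v_1)_{i_1}\cdots(x-v_{2j})_{i_{2j}}$.

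If each $x_i^\nu$ is used twice as a node, then $\mathcal R$ and $\nabla\mathcal R$ vanish there. If all nodes equal $\xi$, then $Q$ is the Taylor polynomial. □

We now describe the Taylor polynomials at which $j$ nearly singular points can merge. Put

$$\Sigma_1=\{z\in\mathcal P_1:\ z(0)=w,\ \nabla z(0)^T\lambda=0\ \text{ for some }(w,\lambda)\in\bar\Lambda\}.$$

For $j\ge2$, a *configuration of scale $\tau$* consists of a polynomial $Q\in\mathcal P_{2j-1}$, points $x_1=0,x_2,\dots,x_j$ with mutual distances at least $\tau$, and pairs $(w_i,\lambda_i)\in\Lambda$. Let $\omega_j(z,\tau)$ be the infimum, over all such configurations, of

$$|Q-z|+\sum_{i=1}^j\Big(|x_i|+\frac{|Q(x_i)-w_i|}{\tau^j}+\frac{|\nabla Q(x_i)^T\lambda_i|}{\tau^{j-1}}\Big).\tag{3}$$

Define

$$\Sigma_j=\{z\in\mathcal P_{2j-1}:\ \liminf_{\tau\downarrow0}\omega_j(z,\tau)=0\}.$$

These functions and sets are definable, so the lower limit is a limit.

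**Proposition 3.1.** For every $j\ge1$, the set $\Sigma_j$ has codimension at least $n+j$ in $\mathcal P_{2j-1}$.

*Proof.* For a fixed $\lambda$, the $m\times n$ matrices $A$ with $A^T\lambda=0$ form a space of dimension $n(m-1)$. Hence

$$\dim\Sigma_1\le(m-1)+n(m-1)=\dim\mathcal P_1-n-1.\tag{4}$$

Let $j\ge2$ and $\Sigma_j\neq\emptyset$, and put $e=\dim\Sigma_j$. Choose a definable $C^1$ embedding $z:U\to\Sigma_j$ of an open set $U\subset R^e$. By definable choice, there are configurations of scale $\tau$, depending definably on $(u,\tau)$, for which (3) with $z=z(u)$ tends to zero as $\tau\downarrow0$. Put

$$e_i=Q(x_i)-w_i,\qquad A=\lambda_1\lambda_1^T\nabla Q(0),\qquad \tilde Q(x)=Q(x)-e_1-Ax .$$

Let $\pi:\mathcal P_{2j-1}\to\mathcal P_1$ take the affine part. By construction, $\pi\tilde Q\in\Sigma_1$ for all $(u,\tau)$.

*Step 1: derivatives with respect to $u$.* As $\tau\downarrow0$, both $Q$ and $\tilde Q$ tend to $z(u)$, while $e_i/\tau^j$ and $A/\tau^{j-1}$ tend to zero. The points $x_i$ and $w_i$ converge. For $i\ge2$, the vector $\tau x_i/|x_i|^2$ has norm at most one, so it also converges.

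Fix $u$ at which Lemma 3.1 applies to all these functions, and write $\partial$ for $\partial_u$. Then

$$\partial e_i=o(\tau^j),\qquad \partial A=o(\tau^{j-1}),\qquad \partial x_i=O(|x_i|^2/\tau)\quad(i\ge2).\tag{5}$$

The last estimate holds because the Jacobian of $x\mapsto\tau x/|x|^2$ is $\tau/|x|^2$ times an orthogonal matrix. Moreover, $H_\tau:=\partial\tilde Q$ tends to the injective map $\partial z(u)$. So there is $c_0>0$ with $|H_\tau v|\ge c_0|v|$ for all $v\in R^e$ and all small $\tau$.

*Step 2: tangent vectors nearly satisfy $j-1$ linear conditions.* Differentiating the definition of $e_i$ in a direction $v$ gives

$$\partial e_i\,v=(\partial Q\,v)(x_i)+\nabla Q(x_i)\,\partial x_i\,v-\partial w_i\,v .$$

Take the inner product with $\lambda_i$. The last term vanishes by (2). Also $|\nabla Q(x_i)^T\lambda_i|=o(\tau^{j-1})$, and $|x_i|\ge\tau$ for $i\ge2$. Thus (5) yields

$$\langle\lambda_i,(\partial Q\,v)(x_i)\rangle=o(\tau^{j-2}|x_i|^2)\,|v|,\qquad i=2,\dots,j.$$

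By (5), the terms $\partial e_1\,v$ and $(\partial A\,v)x_i$ obey the same bound. Therefore, uniformly for $h$ in the range of $H_\tau$,

$$\langle\lambda_i,h(x_i)\rangle=o(\tau^{j-2}|x_i|^2)\,|h|,\qquad i=2,\dots,j.\tag{6}$$

*Step 3: counting dimensions.* Since $\pi\tilde Q(\cdot,\tau)$ takes its values in $\Sigma_1$, the rank of $\pi H_\tau$ is at most $\dim\Sigma_1$. By (4), the space $V=\operatorname{range}H_\tau\cap\ker\pi$ satisfies

$$\dim V\ge e-\dim\mathcal P_1+n+1.\tag{7}$$

For $i=2,\dots,j$, define

$$b_i(x)=\lambda_i\,\frac{\langle x,x_i\rangle^2}{|x_i|^4}\prod_{l\ne1,i}\frac{\langle x-x_l,\,x_i-x_l\rangle}{|x_i-x_l|^2}.$$

These polynomials belong to $\ker\pi$, and $|b_i|=O(|x_i|^{-2}\tau^{2-j})$. They satisfy $\langle\lambda_l,b_i(x_l)\rangle=\delta_{il}$, so they span a space $W$ of dimension $j-1$.

If $h\in V\cap W$, then $h=\sum_i\langle\lambda_i,h(x_i)\rangle b_i$, and (6) gives $|h|=o(1)|h|$. Hence $V\cap W=\{0\}$ for small $\tau$, and

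$$\dim V\le\dim\mathcal P_{2j-1}-\dim\mathcal P_1-(j-1).$$

Together with (7), this gives $e\le\dim\mathcal P_{2j-1}-n-j$. □

**Theorem 3.1.** Let $G$ be smooth and $K$ be closed and definable. For Lebesgue almost every $a\in\mathcal P_{2k+1}$, the maps $g_p=G(\cdot,p)+a$ have the following properties.

(i) For every closed ball $D$ and compact set $P\subset R^k$, there is $c>0$ such that all $g_p$, $p\in P$, are $k$-regular on $D$ with constant $c$. The same holds for every smooth map within $C^{2k+1}(D)$-distance $c$ of one of them.

(ii) For $0\le i<k$, there is a set $E_i\subset R^k$ of Hausdorff dimension at most $k-i-1$ such that $g_p$ is $i$-regular on every closed ball whenever $p\notin E_i$.

*Proof.* Let $T^d_\xi g$ denote the Taylor polynomial of degree $d$ of $g(\xi+\cdot)$ at zero. For $0\le i\le k$, let $E_i$ be the set of $p$ for which there are distinct points $\xi_1,\dots,\xi_q$ and positive integers $j_1,\dots,j_q$ with sum $i+1$ such that

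$$T^{2j_l-1}_{\xi_l}g_p\in\Sigma_{j_l},\qquad l=1,\dots,q.\tag{8}$$

Fix $j_1,\dots,j_q$. The Taylor polynomials $T^{2j_l-1}_{\xi_l}a$ can be prescribed independently by a choice of $a\in\mathcal P_{2k+1}$. Indeed, to prescribe the $l$th and make the others zero, multiply $\prod_{l'\ne l}|x-\xi_{l'}|^{2j_{l'}}$ by a suitable element of $\mathcal P_{2j_l-1}$. Consequently, the map taking $(\xi_1,\dots,\xi_q,p,a)$ to the polynomials in (8) is a smooth submersion.

Put $N=\dim\mathcal P_{2k+1}$. By Proposition 3.1, the solutions of (8) form finitely many $C^1$ manifolds of dimension at most

$$nq+k+N-\sum_l(n+j_l)=N+k-i-1.$$

Project these manifolds to the variable $a$. If $i=k$, the image has measure zero. If $i<k$, almost every fibre has Hausdorff dimension at most $k-i-1$ ([7], 2.10.25). Thus, for almost every $a$, the set $E_k$ is empty and the other $E_i$ obey the stated bounds. Fix such an $a$.

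Suppose that (i) fails. After passing to subsequences, we have $c_\nu\downarrow0$, $\tau_\nu\in(0,1]$ and smooth maps $g^\nu\to g_p$ in $C^{2k+1}(D)$ for some $p\in P$. We also have $k+1$ points of

$$D\cap S_{g^\nu}(c_\nu\tau_\nu^{k+1},\,c_\nu\tau_\nu^k)$$

with mutual distances at least $\tau_\nu$. We may assume that these points converge. Let $\xi_1,\dots,\xi_q$ be the distinct limits, and let $j_l$ of the points converge to $\xi_l$.

If $j_l=1$, passing to the limit gives $T^1_{\xi_l}g_p\in\Sigma_1$. If $j_l\ge2$, then $\tau_\nu\to0$. Apply Lemma 3.2 to these $j_l$ points and translate the first of them to the origin. Since $j_l\le k+1$, we obtain configurations of scale $\tau_\nu$ for which (3) tends to zero with $z=T^{2j_l-1}_{\xi_l}g_p$.

Thus (8) holds with $\sum j_l=k+1$, contradicting $E_k=\emptyset$. This proves (i). The same argument, with $k$ replaced by $i$ and $P=\{p\}$, proves (ii). □

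**Remark 3.1.** For fixed $D$ and $P$, part (i) shows that $k$-regularity with a common constant holds on an open and dense set of smooth families, in the $C^s(D\times P)$ topology for any $s\ge2k+1$.

### 3.2 Error Bound Results

The next proposition is a gradient inequality. The second case of its proof is a variant of the argument of Bochnak and Łojasiewicz [3].

**Proposition 3.2.** Let $g$ be $k$-regular on a ball containing $\bar x$ in its interior, and let $g(\bar x)\in K$. For every $\theta>0$ there are $c',\delta>0$ such that

$$|\nabla g(x)^T\lambda|\ge c'\,|g(x)-w|^{k/(k+1)}$$

whenever $|x-\bar x|<\delta$, $(w,\lambda)\in\bar\Lambda$, $0<|g(x)-w|<\delta$ and $\langle\lambda,g(x)-w\rangle\ge\theta|g(x)-w|$.

*Proof.* Take $\bar x=0$ and suppose that the assertion fails. After approximating pairs in $\bar\Lambda$, we obtain $x_\nu\to0$ and $(w_\nu,\lambda_\nu)\in\Lambda$ with $0<d_\nu:=|g(x_\nu)-w_\nu|\to0$ and

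$$\langle\lambda_\nu,g(x_\nu)-w_\nu\rangle\ge\theta d_\nu/2,\qquad|\nabla g(x_\nu)^T\lambda_\nu|=o(d_\nu^{k/(k+1)}).$$

Let $T=T_0^{k+1}g$, so that

$$g(x)-T(x)=o(|x|^{k+1}),\qquad \nabla g(x)-\nabla T(x)=o(|x|^k).\tag{9}$$

Along a subsequence, one of two cases occurs.

*Case 1: $d_\nu=o(|x_\nu|^{k+1})$.* By (9), the definable function

$$\rho\mapsto\inf\Big\{\frac{|T(x)-w|}{\rho^{k+1}}+\frac{|\nabla T(x)^T\lambda|}{\rho^k}:\ |x|=\rho,\ (w,\lambda)\in\Lambda\Big\}$$

has lower limit zero as $\rho\downarrow0$. Hence it tends to zero. Let $c$ be the regularity constant. Using (9) again, for small $\tau$ each of the spheres of radii $\tau,2\tau,\dots,(k+1)\tau$ about zero meets $S_g(c\tau^{k+1},c\tau^k)$. This contradicts $k$-regularity.

*Case 2: $|x_\nu|^{k+1}\le Md_\nu$ for some $M$.* Let $\chi(t)$ be the infimum of $t^{-k/(k+1)}|\nabla T(x)^T\lambda|$ subject to

$$(w,\lambda)\in\Lambda,\quad|T(x)-w|=t,\quad|x|^{k+1}\le2Mt,\quad\langle\lambda,T(x)-w\rangle\ge\theta t/4 .$$

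By (9), this definable function has lower limit zero as $t\downarrow0$, so it tends to zero. Choose a definable curve $(x(t),w(t),\lambda(t))$ satisfying these conditions, with $|\nabla T(x)^T\lambda|=o(t^{k/(k+1)})$. It is $C^1$ for small $t>0$.

Write $T(x(t))-w(t)=t\eta(t)$, where $|\eta(t)|=1$. A bounded definable function $\phi$ satisfies $t\phi'(t)\to0$, since a nonzero limit would make $\phi$ unbounded. Applying this to $\eta$ and to $t^{-1/(k+1)}x(t)$ gives $t\eta'\to0$ and $x'=O(t^{-k/(k+1)})$. Differentiating and using (2), we obtain

$$\theta/4\le\langle\lambda,\eta\rangle=\langle\nabla T(x)^T\lambda,x'\rangle-t\langle\lambda,\eta'\rangle\to0,$$

a contradiction. □

To obtain constants that do not depend on $p$, we use the covering directly.

**Lemma 3.3.** Let $g_p$ be $k$-regular on $D$ with constant $c$. Let $0<\tau\le1$, and suppose that $D$ contains the closed ball of radius $(4k+2)\tau$ about $x$. Then either $\operatorname{dist}(x,X(p))\le(4k+2)\tau$, or $\Phi_p\ge c\tau^{k+1}$ on some sphere about $x$ of radius $\rho\in[\tau,(4k+1)\tau]$.

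*Proof.* Cover $D\cap S_{g_p}(c\tau^{k+1},c\tau^k)$ by at most $k$ open balls of radius $\tau$. Consider the $k+1$ spheres about $x$ of radii $(4i+1)\tau$, $0\le i\le k$. Each centre is at distance less than $2\tau$ from at most one of them. So one sphere is at distance at least $2\tau$ from all the centres.

Suppose that $\Phi_p(x')<c\tau^{k+1}$ at a point $x'$ of this sphere. Choose $\gamma$ with $\Phi_p(x')/\tau<\gamma<c\tau^k$, and let $x''$ minimize $\Phi_p+\gamma|\cdot-x'|$ over $R^n$. Then $|x''-x'|<\tau$ and $\Phi_p(x'')\le\Phi_p(x')$. In particular, $x''$ lies in $D$ and outside the covering balls.

If $x''$ were infeasible, let $w$ be a nearest point of $K$ to $g_p(x'')$, and let $\lambda$ be the unit vector along $g_p(x'')-w$. Then $(w,\lambda)\in\Lambda$. Since $x''$ also minimizes $|g_p(\cdot)-w|+\gamma|\cdot-x'|$, we would have $|\nabla g_p(x'')^T\lambda|\le\gamma$. This would put $x''$ in the covered set. Hence $x''\in X(p)$, and the first alternative holds. □

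**Theorem 3.2.** Let $D_0$ be a closed ball and $D$ the concentric ball whose radius is larger by $4k+2$. Let $P\subset R^k$ be compact. Suppose that all $g_p$, $p\in P$, are $k$-regular on $D$ with constant $c$, as is the case in Theorem 3.1. Put $C=(4k+2)(2/c)^{1/(k+1)}$.

(i) If $p\in P$, $x\in D_0$ and $\Phi_p(x)\le c/2$, then $\Phi_p$ has a local minimizer within distance $C\,\Phi_p(x)^{1/(k+1)}$ of $x$.

(ii) If $p\in P$ and $\bar x\in X(p)\cap\operatorname{int}D_0$, then

$$\operatorname{dist}(x,X(p))\le C\,\Phi_p(x)^{1/(k+1)}\quad\text{for all }x\text{ near }\bar x.\tag{10}$$

(iii) Suppose that $P$ is convex and that $X(\cdot)$ is lower semicontinuous relative to $P$. Let $b>0$ be a Lipschitz constant of $g_p(x)$ with respect to $p$ on $D\times P$. Then

$$\operatorname{dist}(x,X(p'))\le C\,(b|p-p'|)^{1/(k+1)}$$

for all $p,p'\in P$ with $b|p-p'|\le c/2$ and all $x\in X(p)\cap D_0$.

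*Proof.* (i) We may assume $\Phi_p(x)>0$. Apply Lemma 3.3 with $c\tau^{k+1}=2\Phi_p(x)$. The first alternative gives a feasible point, which minimizes $\Phi_p$. In the second, the minimum of $\Phi_p$ over the ball bounded by the sphere is attained in its interior.

(ii) Let $x'$ be an infeasible local minimizer of $\Phi_p$, and let $w\in K$ be nearest to $g_p(x')$. Then $x'$ locally minimizes $|g_p(\cdot)-w|$, so $\nabla g_p(x')^T(g_p(x')-w)=0$. By Proposition 3.2 with $\theta=1$, there is no such point near $\bar x$. Hence the local minimizer in (i) is feasible when $x$ is near $\bar x$.

(iii) Let $p\ne p'$, and apply Lemma 3.3 to $g_{p'}$ with $c\tau^{k+1}=2b|p-p'|$. Only the second alternative needs attention. In that case, $X(p'')$ misses the sphere for every $p''$ on the segment $[p,p']$.

Consider the set of $p''$ on the segment for which $X(p'')$ meets the enclosed ball. It is closed because $K$ is closed, it is open by lower semicontinuity, and it contains $p$. So it contains $p'$. □

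**Example 3.1.** The neighbourhood in (10) cannot be chosen independently of $p$. Let $K=\{0\}$ and $g_p(x)=x^3+p_2x+p_1$. These maps are $2$-regular with a common constant, because every second divided difference of $g_p'$ equals $3$. For $t,\eta>0$, the family contains $(x-t)^2(x+2t)+\eta$. At $x=t$ the residual is $\eta$, whereas the distance to the feasible set exceeds $3t$. Now let $t\downarrow0$ with $\eta=t^4$.

## 4 Exactness and Convergence of Lower Order Augmented Lagrangian Methods

We now apply these results to the Lagrangian (1). The passage from an error bound to exactness is the classical one [4, 18].

**Theorem 4.1.** Let $G$ be smooth and $K$ be closed and definable. For almost every $a\in\mathcal P_{2k+1}$, the following statements hold.

(i) For all compact sets $B\subset R^n$ and $P\subset R^k$, there is $C'>0$ with this property. If $p\in P$ and $\bar x\in B$ is a local solution of $(CP_p)$, for any objective $f$, then every order $0<\alpha\le1/(k+1)$ is exact at $\bar x$ with every $(y,r)$ such that

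$$r>\|y\|_*+C'|\nabla f(\bar x)|.$$

(ii) For $0\le i<k$ and $p$ outside a set of Hausdorff dimension at most $k-i-1$, the order $1/(i+1)$ is exact at every local solution of $(CP_p)$, with any $y$ and all sufficiently large $r$.

*Proof.* Take $a$ as in Theorem 3.1. By (10) and the equivalence of norms, there is $C'$, independent of $p\in P$ and $\bar x\in B$, such that

$$\operatorname{dist}(x,X(p))\le C'\|u\|^{1/(k+1)}\le C'\|u\|^\alpha$$

for $x$ near $\bar x$ and every $u$ admissible in (1).

Choose $\ell>|\nabla f(\bar x)|$ with $r\ge\|y\|_*+C'\ell$. Comparing $x$ with a nearest feasible point gives $f(x)\ge f(\bar x)-\ell\operatorname{dist}(x,X(p))$ near $\bar x$. Since $\|u\|\le\|u\|^\alpha$, it follows that

$$f(x)+\langle y,u\rangle+r\|u\|^\alpha\ge f(\bar x)+(r-\|y\|_*-C'\ell)\|u\|^\alpha\ge f(\bar x).$$

This proves (i). For (ii), use Theorem 3.1(ii) and apply the same reasoning to the single map $g_p$, with $i$ in place of $k$. □

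Next we consider the points produced by unconstrained minimization. We call $x$ *stationary* for $L^\alpha(\cdot,y,r)$ if zero is a regular subgradient there. For $K=\{0\}$ and $g=g_p$, with components $g_1,\dots,g_m$, we also consider the smooth approximation of [10]:

$$L^\alpha(x,y,r,\epsilon)=f(x)+\langle y,g(x)\rangle+r\Big[\sum_{j=1}^m\sqrt{g_j(x)^2+\epsilon^2}\Big]^\alpha .$$

**Theorem 4.2.** Let $a$ be as in Theorem 3.1. Fix $p\in R^k$, an objective $f$, an order $0<\alpha\le1/(k+1)$, bounded sets $B\subset R^n$ and $Y\subset R^m$, and $M\in R$. There is $\bar r$ such that the following hold for all $r\ge\bar r$, $y\in Y$ and $x\in B$.

(i) If $x$ is stationary for $L^\alpha(\cdot,y,r)$ and $L^\alpha(x,y,r)\le M$, then $x\in X(p)$ and $\nabla f(x)d\ge0$ for every $d$ in the tangent cone of $X(p)$ at $x$. If, in addition, $x$ is a local minimizer of $L^\alpha(\cdot,y,r)$, then it is a local solution of $(CP_p)$.

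(ii) Let $K=\{0\}$ and $\epsilon>0$. If $L^\alpha(x,y,r,\epsilon)\le M$ and $|\nabla_xL^\alpha(x,y,r,\epsilon)|\le1$, then $\max_j|g_j(x)|<\epsilon$. Here $\bar r$ does not depend on $\epsilon$.

*Proof.* (i) We claim that, for large $r$, the infimum in (1) at such a point is attained only at $u=0$. Otherwise there are $r_\nu\to\infty$, $y_\nu\in Y$ and such points $x_\nu$, with minimizers $u_\nu\ne0$. The bound $M$ gives $u_\nu\to0$. So we may assume that $x_\nu\to\bar x\in X(p)$.

Put $w_\nu=g(x_\nu)-u_\nu$. For large $\nu$, the pair $(x_\nu,w_\nu)$ is stationary for

$$f(x)+\langle y_\nu,g(x)-w\rangle+r_\nu\|g(x)-w\|^\alpha\quad\text{on }R^n\times K,$$

because this function locally majorizes $L^\alpha(x,y_\nu,r_\nu)$ and equals it at that pair. It is also Lipschitz near the pair. The chain and sum rules ([19], 10.6 and 10.10) give a limiting normal $\mu_\nu$ to $K$ at $w_\nu$ such that

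$$\nabla f(x_\nu)^T+\nabla g(x_\nu)^T\mu_\nu=0,\qquad\mu_\nu=y_\nu+t_\nu\zeta_\nu .$$

Here $t_\nu=r_\nu\alpha\|u_\nu\|^{\alpha-1}\to\infty$, $\|\zeta_\nu\|_*=1$ and $\langle\zeta_\nu,u_\nu\rangle=\|u_\nu\|$.

Set $\lambda_\nu=\mu_\nu/|\mu_\nu|$. For some $\theta>0$ and all large $\nu$, we have $\langle\lambda_\nu,u_\nu\rangle\ge\theta|u_\nu|$. Moreover,

$$|\nabla g(x_\nu)^T\lambda_\nu|=O(1/t_\nu)=o(|u_\nu|^{k/(k+1)}).$$

This contradicts Proposition 3.2 and proves the claim.

Thus $x$ is feasible and $L^\alpha(x,y,r)=f(x)$. Since $L^\alpha(\cdot,y,r)\le f$ on $X(p)$, both conclusions follow.

(ii) Suppose that the assertion fails along a sequence with $r_\nu\to\infty$. Put $u_\nu=g(x_\nu)$. Then $u_\nu\to0$ and $\|u_\nu\|_\infty\ge\epsilon_\nu$. The gradient bound shows that $\nabla g(x_\nu)^T(y_\nu+t_\nu\zeta_\nu)$ is bounded, where now

$$\zeta_{\nu,j}=\frac{u_{\nu,j}}{\sqrt{u_{\nu,j}^2+\epsilon_\nu^2}},\qquad t_\nu=r_\nu\alpha\Big[\sum_j\sqrt{u_{\nu,j}^2+\epsilon_\nu^2}\Big]^{\alpha-1}.$$

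These satisfy

$$|\zeta_\nu|\le\sqrt m,\qquad\langle\zeta_\nu,u_\nu\rangle\ge\|u_\nu\|_\infty/\sqrt2,\qquad t_\nu\ge r_\nu\alpha\,(\sqrt2\,m\|u_\nu\|_\infty)^{\alpha-1}.$$

We reach the same contradiction with Proposition 3.2. □

If the objective is perturbed as well, we obtain a growth condition at every local solution of every member of the family.

**Corollary 4.1.** Let $G$ and $K$ be as above, and let $F:R^n\times R^k\to R$ be smooth. For almost every polynomial map $(a,a_0):R^n\to R^m\times R$ of degree at most $2k+3$, the following holds. For every $p$ and every local solution $\bar x$ of $(CP_p)$ with $f=F(\cdot,p)+a_0$, there is $C''$ such that

$$|x-\bar x|^{k+2}\le C''\big(\Phi_p(x)+\max\{f(x)-f(\bar x),0\}\big)\quad\text{for all }x\text{ near }\bar x .$$

*Proof.* Apply Theorem 3.1 to the constraints $(g_p(x),f(x)-v)\in K\times(-\infty,0]$, which have the $k+1$ parameters $(p,v)$. Take $v=f(\bar x)$.

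Every feasible point of this system near $\bar x$ is a local solution of $(CP_p)$. By the Fritz John condition ([19], 6.12 and 6.14), it belongs to all the sets $S(\beta,\gamma)$ of the system. By $(k+1)$-regularity, there are at most $k+1$ such points near $\bar x$. So $\bar x$ is an isolated feasible point of the system, and (10) with $k+1$ in place of $k$ gives the result. □

**Remark 4.1.** Our results concern genericity among smooth constraints, and they need not hold within a class of fixed low degree. The family of all quadratic maps $R^n\to R^n$ has $O(n^3)$ parameters and is unchanged by quadratic perturbations. Yet it contains a system whose error bound exponent is $2^{-n}$ ([14], Example 1). Also, Theorem 4.2(ii) asserts only accuracy in the constraints at a fixed penalty parameter. It does not assert that limits of stationary points of the smoothed problems are stationary.
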